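\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\W}{\mathcal W}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Lip}{\operatorname{Lip}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assump}{Assumption}

\title{On Pair Correlations and Uniform Propagation of Chaos:\\ the Threshold $N^{-2/3}$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask whether interacting diffusions that stay nearly uncorrelated must also stay near their mean field equation. The setting is $N$ scalar particles with smooth coefficients, uniformly elliptic noise, linear decay at infinity, and a bounded interaction of any strength that is a mixture of products. No stability of the mean field equation is assumed. Suppose that the covariances of Lipschitz observables of two particles stay below $v$ on a time interval, where $1/N\le v\le cN^{-2/3}$. We prove that the law of a particle then stays within Wasserstein distance $CNv^2$ of the mean field law, with constants independent of the interval. The exponent $2/3$ and the bound $Nv^2$ are both optimal up to factors $N^\varepsilon$. In particular, one fixed network of Wilson--Cowan type, driven by an input that depends on $N$, can keep its correlations below $N^{-2/3+\varepsilon}$ for all time and still depart from its mean field equation by an amount of order one.
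\end{abstract}

\noindent\textbf{Keywords:} Interacting diffusions, McKean--Vlasov equations, uniform propagation of chaos, pair correlations, neural networks.

\smallskip
\noindent\textbf{AMS Subject Classification:} 60K35, 60J60, 60H10, 92B20.

\section{Introduction}

This paper compares two meanings of uniform propagation of chaos. The first is that the particles remain almost independent at all times. The second is that their law remains close, at all times, to the solution of the mean field equation. Salhi, MacLaurin and Toumi \cite{SMT} describe their result in the first way, and prove it by coupling the particles to independent mean field processes, which gives both. We ask how much independence is needed for the second property to follow from the first.

We use their model, allowing the internal dynamics to depend on time:
\begin{equation}\label{system}
X^j_t=X^j_0+\int_0^t\Big(b_0(s,X^j_s)+\frac1N\sum_{k=1}^Nb_1(X^j_s,X^k_s)\Big)ds+\int_0^tb_2(X^j_s)\,dW^j_s .
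\end{equation}
The $W^j$ are independent Wiener processes. The $X^j_0$ are independent of them and i.i.d.\ with law $\mu_0$, which may be a point mass. With $\bar b_1(x,\nu)=\int b_1(x,y)\nu(dy)$, the mean field processes solve
\begin{equation}\label{limit}
\bar X^j_t=X^j_0+\int_0^t\big(b_0(s,\bar X^j_s)+\bar b_1(\bar X^j_s,\bar\mu_s)\big)ds+\int_0^tb_2(\bar X^j_s)\,dW^j_s ,
\end{equation}
where $\bar\mu_s$ is the law of $\bar X^j_s$. Let $\mu^N_t$ be the law of $X^1_t$, let $\hat\mu^N_t=N^{-1}\sum_j\delta_{X^j_t}$, and let $\W$ be the Wasserstein distance of order one. For $N\ge2$ and $T\in(0,\infty]$, the two properties are measured by
\[
v_N(T)=\frac1N+\sup_{t\le T}\ \sup_{\Lip(\phi)\le1}\Cov\big(\phi(X^1_t),\phi(X^2_t)\big),
\qquad
\Delta_N(T)=\sup_{t\le T}\W(\mu^N_t,\bar\mu_t).
\]
The first quantity makes no reference to \eqref{limit}. Since $\mu^N$ solves the mean field equation up to an error of order $v_N$, Gronwall's inequality gives a bound of the form $\Delta_N(T)\le Ce^{CT}v_N(T)$. This says nothing once $T$ is much larger than $\log N$.

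A toy model suggests, heuristically, what should replace it. Think of a collective variable obeying
\[
du=(-\lambda u+u^2)\,dt+N^{-1/2}dW .
\]
Near zero its variance is $v\approx1/(N\lambda)$, so the variance reveals the relaxation time $1/\lambda\approx Nv$. The quadratic term shifts the mean by about $v/\lambda\approx Nv^2$. This picture is consistent while $\sqrt v\ll\lambda$, that is, while $v\ll N^{-2/3}$. The link between variance and loss of stability is familiar from early warning signals \cite{Scheffer}, and the scaling is that of a noisy bifurcation \cite{BG}. In \eqref{system}, however, there need be no equilibrium and no distinguished collective variable.

Earlier time-uniform results start from structural conditions on the coefficients. These include convexity or dominance of the internal dynamics \cite{Malrieu,Ver,SMT}, and weak interaction \cite{DEGZ}. Under conditions of this kind the optimal rate $1/N$ is known \cite{DT,LL,MRW,AL}, and so are optimal bounds on correlations \cite{BD,Xie,BDM}. The closest works are those of Delarue and Tse \cite{DT}, Bernou and Duerinckx \cite{BD}, and Bernou, Duerinckx and M\'enard \cite{BDM}. They rest on ergodic estimates for the linearized mean field equation, and the last two use such estimates to pass from correlations to the mean field error. We also use the linearized equation, but we deduce its stability from the correlations of one finite system. To our knowledge, neither this implication nor its threshold has been established before.

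The question has a direct meaning in neuroscience. A network is called asynchronous when its pair correlations are of order $1/N$ \cite{GS}, and correlations are easier to observe than the constants in a dominance condition. Our main result shows that, within the class considered, an asynchronous network follows its mean field equation for all time with error $O(1/N)$.

\begin{theorem}\label{main}
Suppose that the assumptions of Section \ref{assumptions} hold with constant $K$. There are $c,C>0$, depending only on $K$, such that for every $T\in(0,\infty]$ and $n\ge2$,
\[
v_n(T)\le c\,n^{-2/3}\quad\Longrightarrow\quad \Delta_n(T)\le C\,n\,v_n(T)^2 .
\]
Moreover, in that case every size $N\ge2$ with $v_N(T)\le c\,n^{-2/3}$ satisfies
\[
\Delta_N(T)\le C\,n\,v_n(T)\,v_N(T).
\]
\end{theorem}

Thus if a single size passes the test with $T=\infty$, then $v_N(\infty)\to0$ implies $\Delta_N(\infty)\to0$ at the same rate, however slow that rate is.

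To show optimality we use the example of \cite{SMT}. With $S(x)=1/(1+e^{-x})$, it reads
\begin{equation}\label{WC}
dV^j_t=\Big(-V^j_t+\frac1N\sum_{k=1}^NJ(V^j_t,V^k_t)S(V^k_t)+I(t)\Big)dt+\sqrt2\,dW^j_t,\qquad V^j_0=0 .
\end{equation}

\begin{theorem}\label{sharp}
There are constants $K,c_*>0$ and a function $J$, bounded with all its derivatives, with the following properties. The network \eqref{WC} satisfies the assumptions of Section \ref{assumptions} with constant $K$ for every continuous input $I$. For every $\alpha\in[2/3,1)$, every $\varepsilon>0$ and all large $N$, there is a continuous input, depending on $N,\alpha,\varepsilon$, for which
\[
v_N(\infty)\le N^{-\alpha+\varepsilon}
\qquad\text{and}\qquad
\Delta_N(\infty)\ge
\begin{cases}
N^{1-2\alpha}&\text{if }\alpha>2/3,\\
c_*&\text{if }\alpha=2/3.
\end{cases}
\]
\end{theorem}

The worst possible error therefore jumps from about $N^{-1/3}$ to order one as the correlation exponent crosses $2/3$. The rate $N^{-2/3}$ in the example of \cite{SMT} comes from a moment inequality and is unrelated to this threshold. We do not determine the best exponent in the different problem where one input is fixed and a correlation bound is assumed for all $N$ at once.

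Section \ref{assumptions} lists the assumptions. Section \ref{proof} proves Theorem \ref{main} and a corollary. Section \ref{application} treats \eqref{WC} and proves Theorem \ref{sharp}.

\section{Assumptions}\label{assumptions}

Fix $K\ge1$. We write $\|f\|_{C^2}=\max_{0\le i\le2}\|f^{(i)}\|_\infty$ and $\la\nu,f\ra=\int f\,d\nu$.

\begin{assump}\label{A1}
The functions $b_0,\partial_xb_0,\partial_x^2b_0$ are continuous in $(t,x)$, and the last two are bounded by $K$. For all $t\ge0$ and $x\ge y$,
\[
b_0(t,x)-b_0(t,y)\le K-(x-y)/K .
\]
The law $\mu_0$ has variance at most $K$.
\end{assump}

No convexity is required on bounded sets. Adding a continuous input $I(t)$ to $b_0$ does not change $K$.

\begin{assump}\label{A2}
The function $b_2$ is $C^2$, with $\|b_2\|_{C^2}\le K$ and $b_2\ge1/K$.
\end{assump}

\begin{assump}\label{A3}
There are a probability measure $\pi$ and measurable families of $C^2$ functions $f_\vartheta,g_\vartheta$ such that
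\[
b_1(x,y)=\int f_\vartheta(x)g_\vartheta(y)\,\pi(d\vartheta),\qquad \|f_\vartheta\|_{C^2}\le K,\quad \|g_\vartheta\|_{C^2}\le K .
\]
\end{assump}

For a suitable $K$, this covers finite sums of products of functions bounded in $C^2$. It also covers every $b_1$ that is bounded with all its derivatives and saturates in the presynaptic variable, in the sense that $\int\sup_x|\partial_x^i\partial_y^jb_1|\,dy<\infty$ for $0\le i\le2$ and $1\le j\le5$. Indeed, $k(y)=\frac14(1+|y|)e^{-|y|}$ is the Green function of $(1-\partial^2)^2$, so
\[
b_1(x,y)=b_1(x,0)+\int_\R\big[(1-\partial_z^2)^2\partial_zb_1(x,z)\big]\Big[\int_0^yk(y'-z)\,dy'\Big]dz .
\]
There is no smallness condition on $b_1$. Since the coefficients are Lipschitz, \eqref{system} and \eqref{limit} have unique strong solutions.

\section{Proof of Theorem \ref{main}}\label{proof}

In this section constants depend only on $K$. Let $\mathcal C$ be the space of $C^2$ functions for which $[\phi]:=\|\phi'\|_\infty+\|\phi''\|_\infty$ is finite, and put $\xi^N_t=\hat\mu^N_t-\mu^N_t$. The lemmas used below are proved at the end of the section.

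\begin{proof}
Write $v_N=v_N(T)$, $v=v_n$ and $m_s=\mu^n_s$. We take $c\le1$, so that $1/n\le v\le1$.

\medskip\noindent\emph{Step 1: linearization about the law of the finite system.} Define
\[
L_s\varphi=\big(b_0(s,\cdot)+\bar b_1(\cdot,m_s)\big)\varphi'+\tfrac12b_2^2\varphi'',
\qquad
D_s\varphi(y)=\int\varphi'(x)b_1(x,y)\,m_s(dx).
\]
Fix a finite $t\le T$ and $\phi\in\mathcal C$ with $\|\phi'\|_\infty\le1$. Let $\varphi_s=\Phi_{s,t}\phi$ be the solution, given by Lemma \ref{backward}, of
\begin{equation}\label{back}
\partial_s\varphi_s+L_s\varphi_s+D_s\varphi_s=0\quad(0\le s\le t),\qquad\varphi_t=\phi .
\end{equation}
Set
\[
p(s)=\|\varphi_s'\|_\infty,\qquad a(s)=\la m_s,(\varphi_s')^2\ra^{1/2},
\]
and let $\|\cdot\|_1,\|\cdot\|_2$ denote the norms of $L^1(0,t)$ and $L^2(0,t)$. For signed measures of total mass zero put
\[
Q_s(\zeta,\tilde\zeta)=\int\la\zeta,\varphi_s'f_\vartheta\ra\la\tilde\zeta,g_\vartheta\ra\,\pi(d\vartheta),\qquad Q_s(\zeta)=Q_s(\zeta,\zeta),
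\]
and $\|\zeta\|=\sup_{\Lip(f)\le1}\la\zeta,f\ra$. Then
\begin{equation}\label{Qbound}
|Q_s(\zeta,\tilde\zeta)|\le K^2[\varphi_s]\,\|\zeta\|\,\|\tilde\zeta\|,
\qquad
\E|Q_s(\xi^N_s)|\le C[\varphi_s]\,v_N ,
\end{equation}
the second bound by the Cauchy--Schwarz inequality and Lemma \ref{variance}.

For a probability measure $\nu$ with a first moment, and $\zeta=\nu-m_s$, equation \eqref{back} gives
\begin{align*}
\big\la\nu,\partial_s\varphi_s+L_s\varphi_s+\bar b_1(\cdot,\zeta)\varphi_s'\big\ra
&=-\la\nu,D_s\varphi_s\ra+\la\zeta,D_s\varphi_s\ra+Q_s(\zeta)\\
&=-\la m_s,D_s\varphi_s\ra+Q_s(\zeta).
\end{align*}
It\^o's formula therefore yields, for every $N$,
\begin{align}
\la\hat\mu^N_t,\phi\ra&=\la\hat\mu^N_0,\varphi_0\ra+\int_0^t\big(Q_s(\hat\mu^N_s-m_s)-\la m_s,D_s\varphi_s\ra\big)ds+M^N,\label{idN}\\
\la\bar\mu_t,\phi\ra&=\la\mu_0,\varphi_0\ra+\int_0^t\big(Q_s(\bar\mu_s-m_s)-\la m_s,D_s\varphi_s\ra\big)ds,\label{idbar}
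\end{align}
where $M^N=N^{-1}\sum_j\int_0^t(b_2\varphi_s')(X^j_s)\,dW^j_s$.

\medskip\noindent\emph{Step 2: the fluctuations control $\|p\|_2$.} Take $N=n$ in \eqref{idN} and subtract expectations. With $M=M^n$ and $\mathcal R=\int_0^tQ_s(\xi^n_s)ds$,
\[
\la\xi^n_t,\phi\ra=\la\xi^n_0,\varphi_0\ra+M+\mathcal R-\E\mathcal R .
\]
Since $M$ is centered given the initial data, Jensen's inequality gives $\E|\la\xi^n_0,\varphi_0\ra|\le\E|\la\xi^n_0,\varphi_0\ra+M|$. Hence, by Lemma \ref{variance}, \eqref{Qbound} and Lemma \ref{backward}(iii),
\begin{equation}\label{Mupper}
\E|M|\le2\E|\la\xi^n_t,\phi\ra|+4\E|\mathcal R|\le C\sqrt v+Cv\|p\|_1 .
\end{equation}
Each particle has law $m_s$, so Assumption \ref{A2} gives $\E M^2\ge\|a\|_2^2/(K^2n)$. The quadratic variation of $M$ is at most $K^2\|p\|_2^2/n$, so $\E M^4\le C\|p\|_2^4/n^2$. If $\|p\|_2\ge2C_1$, with $C_1$ as in Lemma \ref{backward}(ii), then $\|a\|_2\ge\|p\|_2/(2C_1)$, and H\"older's inequality gives
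\[
\E|M|\ge\frac{(\E M^2)^{3/2}}{(\E M^4)^{1/2}}\ge\frac{\|p\|_2}{C\sqrt n}.
\]
Combining this with \eqref{Mupper}, and using $nv\ge1$ when $\|p\|_2<2C_1$, we obtain in all cases
\begin{equation}\label{L2L1}
\|p\|_2\le C\sqrt{nv}+C\sqrt n\,v\,\|p\|_1 .
\end{equation}

\medskip\noindent\emph{Step 3: stability.} For finite $\tau\le T$, let $A(\tau)$ be the supremum of $\|p\|_2$ over all $t\le\tau$ and all $\phi$ as above. By Lemma \ref{backward}(i) and the relation $\Phi_{r,s}\Phi_{s,t}=\Phi_{r,t}$,
\begin{equation}\label{unitstep}
A(0)=0,\qquad A(\tau')\le C\big(1+A(\tau)\big)\quad\text{for }\tau\le\tau'\le\tau+1 .
\end{equation}
In particular $A$ is finite.

We now use the idea behind Datko's stability theorem \cite{Datko}. Let $t\le\tau$ and $F(s)=\int_0^sp(r)^2dr$. Applying the definition of $A$ to the terminal function $\varphi_s$ at time $s$ gives $F(s)\le A(\tau)^2p(s)^2$. Thus $p\le A(\tau)F'/\sqrt F$ almost everywhere on $\{F>0\}$, while $p=0$ almost everywhere on $\{F=0\}$. Integrating,
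\begin{equation}\label{datko}
\|p\|_1\le2A(\tau)\sqrt{F(t)}\le2A(\tau)^2 .
\end{equation}
Inserted in \eqref{L2L1}, this gives
\begin{equation}\label{quadratic}
A(\tau)\le C_2\sqrt{nv}+C_2\sqrt n\,v\,A(\tau)^2 .
\end{equation}
Suppose that $A(\tau)\le2C_2\sqrt{nv}$, and let $\tau\le\tau'\le\min(\tau+1,T)$. By \eqref{unitstep},
\[
C_2\sqrt n\,v\,A(\tau')\le Cnv^{3/2}\le Cc^{3/2}\le\tfrac12
\]
if $c$ is small. Then \eqref{quadratic} gives $A(\tau')\le2C_2\sqrt{nv}$. By induction this bound holds for all finite $\tau\le T$. From \eqref{datko} and Lemma \ref{backward}(iii) we conclude that
\begin{equation}\label{stable}
\int_0^t[\varphi_s]\,ds\le Cnv\qquad\text{for all finite }t\le T .
\end{equation}

\medskip\noindent\emph{Step 4: the mean field error.} Take expectations in \eqref{idN} and subtract \eqref{idbar}. Since $\xi^N_s$ is centered,
\[
\la\mu^N_t-\bar\mu_t,\phi\ra=\int_0^t\Big(\E Q_s(\xi^N_s)+Q_s(\mu^N_s-m_s)-Q_s(\bar\mu_s-m_s)\Big)ds .
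\]
Write $\mu^N_s-m_s=(\mu^N_s-\bar\mu_s)+(\bar\mu_s-m_s)$ and use \eqref{Qbound} and \eqref{stable}. Kantorovich duality gives, with $B=C_3nv$,
\begin{equation}\label{bias}
\Delta_N(\tau)\le B\big(v_N+\Delta_N(\tau)^2+2\Delta_N(\tau)\Delta_n(\tau)\big)
\end{equation}
for finite $\tau\le T$. If $v_N\le cn^{-2/3}$, then $B^2v_N\le C_3^2c^3$, which is at most $1/16$ for small $c$. The function $\Delta_N$ is continuous and vanishes at $0$.

For $N=n$, equality $\Delta_n(\tau)=2Bv$ would bound the right side of \eqref{bias} by $Bv(1+12B^2v)<2Bv$, which is impossible. Hence $\Delta_n(T)\le2Bv$. For general $N$, equality $\Delta_N(\tau)=2Bv_N$ would then bound the right side by
\[
Bv_N(1+4B^2v_N+8B^2v)<2Bv_N .
\]
Hence $\Delta_N(T)\le2Bv_N$.
\end{proof}

The theorem also controls finite groups of particles and the coupling error studied in \cite{SMT}.

\begin{corollary}\label{cor}
Under the assumptions of Section \ref{assumptions}, suppose that $v:=v_N(T)\le cN^{-2/3}$, and let $t\le T$.
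\begin{enumerate}
\item[(a)] If $l\le N$ and $\phi_1,\dots,\phi_l$ are $1$-Lipschitz and bounded by $1$, then
\[
\Big|\E\prod_{i=1}^l\phi_i(X^i_t)-\prod_{i=1}^l\la\bar\mu_t,\phi_i\ra\Big|\le C(l^2v+lNv^2).
\]
\item[(b)] If also $2\partial_x\big(b_0(s,x)+b_1(x,y)\big)+b_2'(x)^2\le-1/K$ for all $s,x,y$, then $\E|X^j_t-\bar X^j_t|^2\le Cv$.
\end{enumerate}
\end{corollary}

\begin{proof}
(a) By exchangeability, the expectation differs from $\E\prod_i\la\hat\mu^N_t,\phi_i\ra$ by at most $l^2/N$. Expand this product to second order about the values $\la\mu^N_t,\phi_i\ra$. The linear terms are centered, and the remainder has expectation $O(l^2v)$ by Lemma \ref{variance}. Replacing $\mu^N_t$ by $\bar\mu_t$ costs at most $l\Delta_N(T)$.

(b) Let $y(t)=\E|X^j_t-\bar X^j_t|^2$. It\^o's formula and the inequality $(b_2(x)-b_2(z))^2\le(x-z)\int_z^x(b_2')^2$ give
\[
y'\le-y/K+2\sqrt y\,\big(\E|\bar b_1(X^j_t,\hat\mu^N_t-\bar\mu_t)|^2\big)^{1/2}.
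\]
By Assumption \ref{A3} and Lemma \ref{variance}, the last expectation is at most $C(v+\Delta_N(T)^2)\le Cv$. As $y(0)=0$, the claim follows.
\end{proof}

It remains to prove the lemmas. Put $K_1=K+2K^2$.

\begin{lemma}\label{variance}
We have $\Var X^1_t\le C$ for all $t$ and $N$. For $t\le T$ and Lipschitz $f$,
\[
\E\la\xi^N_t,f\ra^2\le Cv_N(T)\Lip(f)^2 .
\]
\end{lemma}

\begin{proof}
Let $Z_t$ be the difference between $X^1_t$ and the first particle of an independent copy of the system. Then
\[
\frac d{dt}\E Z_t^2\le2K_1\E|Z_t|-\frac2K\E Z_t^2+2K^2,\qquad \E Z_0^2\le2K ,
\]
which proves the first claim. The second follows from
\[
\E\la\xi^N_t,f\ra^2=\frac1N\Var f(X^1_t)+\frac{N-1}N\Cov\big(f(X^1_t),f(X^2_t)\big).\qedhere
\]
\end{proof}

The next lemma is standard in substance. Its proof uses a concave distance as in \cite{Eberle} and the Bismut--Elworthy--Li formula \cite{EL}.

\begin{lemma}\label{frozen}
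Let $P_{s,t}$ be the Markov evolution generated by $L_s$. There is $c_0>0$ such that, for $\phi\in\mathcal C$ and $s<t$,
\[
\|(P_{s,t}\phi)'\|_\infty+\sqrt{t-s}\,\|(P_{s,t}\phi)''\|_\infty\le Ce^{-c_0(t-s)}\|\phi'\|_\infty .
\]
\end{lemma}

\begin{proof}
Run two copies of the diffusion from $x>y$, independently until they meet and together afterwards. Before they meet, their difference $Z$ has drift at most $K_1-Z/K$ and quadratic variation rate at least $2/K^2$. Let
\[
F(z)=\epsilon z+1-e^{-\Lambda z},\qquad\Lambda=2K^2K_1,\qquad\epsilon=\tfrac12\Lambda e^{-2\Lambda KK_1}.
\]
Considering $z\le2KK_1$ and $z>2KK_1$ separately, we find
\[
K^{-2}F''+(K_1-z/K)F'\le-K_1\Lambda e^{-\Lambda z}+\epsilon(K_1-z/K)\le-\epsilon z/(2K).
\]
The function $F$ is increasing and concave, with $\epsilon z\le F(z)\le(\epsilon+\Lambda)z$. It\^o's formula therefore gives $\E Z_t\le Ce^{-c_0(t-s)}(x-y)$, which bounds the first derivative.

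For $t-s\le1$, let $Y$ be the diffusion started from $x$ at time $s$. Then
\[
(P_{s,t}\phi)'(x)=\E[\phi(Y_t)H],\qquad H=\frac1{t-s}\int_s^t\frac{\partial_xY_r}{b_2(Y_r)}\,dW_r .
\]
Differentiating in $x$,
\[
(P_{s,t}\phi)''(x)=\E[\phi'(Y_t)\,\partial_xY_t\,H]+\Cov(\phi(Y_t),\partial_xH).
\]
The second moments of $\partial_xY_r$ and $\partial_x^2Y_r$ are bounded by $C$. So $H$ and $\partial_xH$ have $L^2$ norms at most $C(t-s)^{-1/2}$. Also $\Var Y_t\le C$, as in Lemma \ref{variance}. This bounds the second derivative when $t-s\le1$. For $t-s>1$, write $P_{s,t}=P_{s,s+1}P_{s+1,t}$ and decrease $c_0$.
\end{proof}

\begin{lemma}\label{backward}
For $\phi\in\mathcal C$, equation \eqref{back} has a $C^{1,2}$ solution $\varphi_s=\Phi_{s,t}\phi$, linear in $\phi$, with $\sup_{s\le t}[\varphi_s]<\infty$ and $\Phi_{r,s}\Phi_{s,t}=\Phi_{r,t}$. If $\|\phi'\|_\infty\le1$, then
\begin{enumerate}
\item[(i)] $p(s)\le C$ whenever $t-s\le1$;
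\item[(ii)] $\|p\|_2\le C_1(1+\|a\|_2)$;
\item[(iii)] $\int_0^t[\varphi_s]\,ds\le C(1+\|p\|_1)$.
\end{enumerate}
\end{lemma}

\begin{proof}
We have $\|D_r\varphi\|_{C^2}\le K^2\la m_r,|\varphi'|\ra$. Picard iteration thus gives a unique solution with bounded derivative of
\[
\varphi_s=P_{s,t}\phi+\int_s^tP_{s,r}D_r\varphi_r\,dr .
\]
By the backward Kolmogorov equation it is a classical solution of \eqref{back}, with $[\varphi_s]$ bounded. Uniqueness gives the composition rule. By Lemma \ref{frozen},
\[
p(s)\le Ce^{-c_0(t-s)}+C\int_s^te^{-c_0(r-s)}a(r)\,dr .
\]
Since $a\le p$, Gronwall's inequality gives (i). Young's convolution inequality gives (ii). The same bound holds for $\|\varphi_s''\|_\infty$ with $e^{-c_0z}$ replaced by the integrable kernel $z^{-1/2}e^{-c_0z}$. Integrating it gives (iii).
\end{proof}

\section{Application}\label{application}

Theorem \ref{main} applies to \eqref{WC} whenever $J(x,y)S(y)$ satisfies Assumption \ref{A3}, with constants independent of the input. If moreover $J$ does not depend on its first argument, the extra condition in Corollary \ref{cor}(b) holds at every coupling strength.

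We now prove Theorem \ref{sharp} by building a network with three slow collective variables. The first fluctuates. The second integrates the difference between the input and the square of the first. The third runs away once the second passes a threshold. In the finite network the fluctuations cancel the input, and the state barely moves. The mean field equation has no fluctuations, so its second variable drifts. The separation into slow and fast modes follows the theory of critical fluctuations \cite{Dawson,CDP}.

Let $\gamma$ be the standard Gaussian law. Write $\gamma(f)=\la\gamma,f\ra$, let $\|\cdot\|_\gamma$ be the norm of $L^2(\gamma)$, and put $\mathcal L=\partial^2-x\partial$. Choose smooth functions $\beta_1,\beta_2,\beta_3$, compactly supported in $(-3,-1)$, $(-1,1)$, $(1,3)$ respectively, such that $\gamma(\beta_i)=0$, $\gamma(\beta_i^2)=1$, and
\[
\gamma(x\beta_1)=\gamma(x\beta_3)=0<\gamma(x\beta_2),\qquad
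\gamma(\beta_1^3)=\gamma(\beta_2^3)=0<\gamma(\beta_3^3).
\]
Such functions exist. Take $\beta_2$ odd with $x\beta_2\ge0$. Take for $\beta_1$ a zero of the odd map $\beta\mapsto\gamma(\beta^3)$ on the unit circle of a plane of test functions orthogonal to $1$ and $x$. For $\beta_3$, take a very narrow positive bump of unit mass, cancel its two moments with fixed bumps, and normalize.

Define bounded functions $\omega_i$, up to additive constants, by
\[
\omega_i'(x)=-\frac1{d_i}e^{x^2/2}\int_{-\infty}^x\beta_i(y)e^{-y^2/2}dy ,
\]
where $d_i>0$ is chosen so that $\gamma((\omega_i')^2)=1/d_i$. Then $\omega_i'$ is supported in the same interval as $\beta_i$, and
\begin{equation}\label{parts}
\mathcal L\omega_i=-\beta_i/d_i,\qquad\gamma(f'\omega_i')=\gamma(f\beta_i)/d_i\quad\text{for smooth }f .
\end{equation}
Choose a smooth $\beta_0\ne0$, supported in $\{\beta_2<0\}$ and orthogonal in $L^2(\gamma)$ to $1,\beta_2,\beta_2^2,\omega_2$. Scale it down so that $\|\beta_0\|_\gamma\|\beta_1'+\beta_0'\|_\gamma\le1/2$. Put $G_1=\beta_1+\beta_0$, $G_2=\beta_2$ and $G_3=\beta_3$. Then
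\begin{equation}\label{dual}
\gamma(G_i)=0,\qquad\gamma(G_i\beta_j)=\gamma(G_i\omega_j)=\delta_{ij}.
\end{equation}
Set $q_2=-\gamma(\beta_0^2\beta_2)/(2d_2)$, $q_3=\gamma(\beta_3^3)/(2d_3)$ and $R=24/q_3$. These numbers are positive.

For $\alpha\in[2/3,1)$ and $0<\delta\le(1-\alpha)/20$, define
\[
\lambda=N^{\alpha-1},\quad\ell=N^\delta,\quad\kappa=\lambda\ell,\quad r=(N\lambda)^{-1/2},\quad
\theta=\frac{q_2r^2}{d_1},\quad T=\frac{3R\ell r^2}{\lambda\theta}.
\]
Thus $T$ is a constant multiple of $\ell/\lambda$, and $\lambda\ell^{20}\le1$. Also $r=N^{-\alpha/2}\le\lambda$, with equality exactly when $\alpha=2/3$. Finally let $I_0=\theta d_2/\gamma(x\beta_2)$ and
\begin{equation}\label{block}
b(x,y)=\sum_{i=1}^3G_i'(x)\beta_i(y)-\lambda d_1\beta_1'(x)\beta_1(y)+\kappa d_3\beta_3'(x)\big(\beta_2(y)-\beta_3(y)\big).
\end{equation}

\begin{proposition}\label{prop}
Consider \eqref{system} with $b_0=-x+I_0$, $b_1=b$, $b_2=\sqrt2$ and $\mu_0=\gamma$. There is $c_*>0$, independent of $\alpha$ and $\delta$, such that for all large $N$,
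\[
v_N(T)\le N^{-\alpha+2\delta},\qquad
\Delta_N(T)\ge\begin{cases}2N^{1-2\alpha}&\text{if }\alpha>2/3,\\2c_*&\text{if }\alpha=2/3.\end{cases}
\]
\end{proposition}

\begin{proof}
Throughout, $N$ is large. An event is called \emph{overwhelming} if its complement has probability $O(N^{-D})$ for every $D$. Let $\nu_t$ be either $\bar\mu_t$ or $\hat\mu^N_t$, and put
\[
u_i(t)=\la\nu_t-\gamma,\omega_i\ra,\qquad U_t=\max_i\sup_{s\le t}|u_i(s)|,\qquad\rho_t=\sup_{s\le t}\W(\nu_s,\gamma).
\]
Set $M_i=0$ in the first case and $M_i(t)=\sqrt2N^{-1}\sum_j\int_0^t\omega_i'(X^j_s)dW^j_s$ in the second. Define $e_1,e_2,e_3$ by
\begin{equation}\label{reduced}
\begin{aligned}
du_1&=(-\lambda u_1+e_1)\,dt+dM_1,\\
du_2&=(\theta-q_2u_1^2+e_2)\,dt+dM_2,\\
du_3&=\big(q_3u_3^2+\kappa(u_2-u_3)+e_3\big)\,dt+dM_3 .
\end{aligned}
\end{equation}
Let $\mathcal E_t=(U_t+r)(U_t+\kappa)+r\ell\sqrt\lambda$. Lemma \ref{reduction} below provides $u_*>0$ such that, for all $t\le T$ with $U_t\le u_*$,
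\begin{equation}\label{errors}
\rho_t\le C(U_t+r),\qquad|e_2|\le C(U_t+r)\mathcal E_t,\qquad|e_1|+|e_3|\le C(U_t+\kappa)\mathcal E_t .
\end{equation}
For the network this holds on an overwhelming event. We may decrease $u_*$ without changing $C$. Since $\sqrt\lambda\le\ell^{-10}$, it follows that
\begin{equation}\label{small}
|e_2|\le r^2/\ell,\qquad|e_1|+|e_3|\le r\lambda/\ell\qquad\text{as long as }U_t\le Rr\ell .
\end{equation}

\medskip\noindent\emph{Step 1: the network stays near $\gamma$.} Consider the centered martingale
\[
Y_t=u_2(0)+M_2(t)-\frac{q_2}\lambda\int_0^tu_1\mathbf 1_{\{|u_1|\le r\ell^{1/8}\}}\,dM_1 .
\]
Each $M_i$ has quadratic variation rate at most $C/N=Cr^2\lambda$. As $r\le\lambda$, the quadratic variation of $Y$ on $[0,T]$ is at most $Cr^2\ell^{5/4}$. By Hoeffding's inequality and the exponential martingale inequality, the following hold on an overwhelming event:
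\begin{itemize}
\item $U_0\le r$;
\item $|Y_t|+|M_3(t)|\le r\ell^{2/3}$ for all $t\le T$;
\item $M_1$ oscillates by at most $r\ell^{1/9}$ on each interval $[k/\lambda,(k+1)/\lambda]$ with integer $0\le k\le\lambda T$.
\end{itemize}
Work on this event and that of \eqref{errors}, up to the first time at which $U_t=r\ell^{3/4}$ or $t=T$. Variation of constants, integration by parts and \eqref{small} give $|u_1|\le Cr\ell^{1/9}\le r\ell^{1/8}$. By It\^o's formula,
\[
2\lambda\int_0^tu_1^2\,ds=u_1(0)^2-u_1(t)^2+\frac2N\int_0^t\la\hat\mu^N_s,(\omega_1')^2\ra\,ds+2\int_0^tu_1e_1\,ds+2\int_0^tu_1\,dM_1 .
\]
Here $\la\hat\mu^N_s,(\omega_1')^2\ra=1/d_1+O(r\ell)$, and $q_2/(N\lambda d_1)=\theta$. On substitution into the equation for $u_2$, the term $\theta t$ cancels, and \eqref{small} gives
\begin{equation}\label{cancel}
u_2(t)=Y_t+O(r^2\ell^{1/4}/\lambda).
\end{equation}
Hence $|u_2|\le Cr\ell^{2/3}$. Variation of constants in the third equation then gives
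\[
|u_3|\le q_3r^2\ell^{3/2}/\kappa+Cr\ell^{2/3}\le Cr\ell^{2/3}.
\]
So $U$ does not reach $r\ell^{3/4}$, and these estimates hold on all of $[0,T]$.

The interaction is bounded, so $\W(\hat\mu^N_t,\gamma)$ has uniformly bounded fourth moments. Also $u_2$ is bounded and $Y_T$ is bounded in $L^2$. The exceptional event is therefore negligible, and
\begin{equation}\label{cloud}
\sup_{t\le T}\E\,\W(\hat\mu^N_t,\gamma)^2\le Cr^2\ell^{3/2},\qquad
|\la\mu^N_T-\gamma,\omega_2\ra|\le Cr^2\ell^{1/4}/\lambda .
\end{equation}
The first bound and the variance identity in Lemma \ref{variance} give $v_N(T)\le r^2\ell^2=N^{-\alpha+2\delta}$.

\medskip\noindent\emph{Step 2: the mean field solution drifts.} Now take $\nu=\bar\mu$, so that $u(0)=0$. Let $t_1$ be the first time at which $U_t=Rr\ell$ or $t=T$. By \eqref{small},
\begin{equation}\label{drift}
|u_1|\le r/\ell,\qquad\theta/2\le u_2'\le2\theta\qquad\text{on }[0,t_1].
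\end{equation}
Suppose that $\alpha>2/3$, so that $r/\lambda\to0$. On $[0,t_1]$ we have $|u_2|\le2\theta T=o(r\ell)$ and
\[
|u_3|\le q_3(Rr\ell)^2/\kappa+2\theta T+r/\ell^2=o(r\ell).
\]
Thus $t_1=T$ and $u_2(T)\ge\theta T/2=\frac32R\ell r^2/\lambda$. Since $r^2/\lambda=N^{1-2\alpha}$, comparison with \eqref{cloud} gives $\Delta_N(T)\ge2N^{1-2\alpha}$.

\medskip\noindent\emph{Step 3: at $\alpha=2/3$ it escapes.} Here $r\ell=\kappa$, $T=3R\kappa/\theta$, and $\theta$ is a constant multiple of $\kappa^2/\ell^2$. By \eqref{drift}, $t_1\le2T/3$. On $[0,t_1]$ we have $u_3'\ge-\kappa u_3-|e_3|$, so $u_3\ge-r/\ell^2$.

Suppose that $u_2(t_1)=R\kappa$. Then $u_2\ge R\kappa/2$ on a preceding interval of length at least $R\kappa/(4\theta)$, on which
\[
u_3'\ge-\frac{\kappa^2}{4q_3}+\frac{R\kappa^2}2-|e_3|\ge\frac{R\kappa^2}4 .
\]
So $u_3$ would increase by at least a constant times $\kappa\ell^2$, contradicting $|u_3|\le R\kappa$. Therefore $u_3(t_1)=U_{t_1}=R\kappa$.

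Let $t_2$ be the first time after $t_1$ at which $U_t=2u_3(t)$, or $u_3(t)=u_*/2$, or $t=T$. On $[t_1,t_2]$ we have $R\kappa\le U_t\le2u_3\le u_*$. Hence $\kappa|u_2-u_3|\le q_3u_3^2/4$, and \eqref{errors} gives $|e_i|\le Cu_*u_3^2$. For small $u_*$ this implies
\[
u_3'\ge q_3u_3^2/2,\qquad t_2-t_1\le C/\kappa=o(T),\qquad\int_{t_1}^tu_3^2\,ds\le Cu_3(t).
\]
The first equation in \eqref{reduced} now gives $|u_1|\le r/\ell+Cu_*u_3\le Cu_*u_3$. The second gives $|u_2'|\le\theta+Cu_*u_3^2\le u_3'$, again for small $u_*$. So $U_t=u_3(t)$ on $[t_1,t_2]$, and the only possibility is $u_3(t_2)=u_*/2$. Therefore
\[
\W(\bar\mu_{t_2},\gamma)\ge\frac{u_*}{2\|\omega_3'\|_\infty}=:3c_* .
\]
By \eqref{cloud}, $\W(\mu^N_{t_2},\gamma)\to0$. Hence $\Delta_N(T)\ge2c_*$.
\end{proof}

The proposition uses a constant input and a kernel that depends on $N$. We now move all dependence on $N$ into the input.

\begin{proof}[Proof of Theorem \ref{sharp}]
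Enumerate the admissible triples $(N_k,\alpha_k,\delta_k)$ with $N_k\ge2$ and $\alpha_k,\delta_k$ rational. Let $b^{(k)}$ be the corresponding kernels \eqref{block}. Put $z_1=0$, $z_{k+1}=z_k+N_k^2+N_{k+1}^2$, and
\[
b_1(x,y)=\sum_kb^{(k)}(x-z_k,y-z_k),\qquad J(x,y)=b_1(x,y)/S(y).
\]
The blocks have disjoint supports in $\{x,y\ge-3\}$, and each derivative is bounded uniformly in $k$. So $J$ is bounded with all its derivatives. Each block is a sum of five products. With independent random signs $\epsilon_k$,
\[
\sum_kf_k(x)g_k(y)=\E\Big[\sum_k\epsilon_kf_k(x)\sum_k\epsilon_kg_k(y)\Big].
\]
As the supports are disjoint, this proves Assumption \ref{A3}. The other assumptions are immediate.

Fix rational $\alpha,\delta$, let $N$ be large, and let $k$ be the index of $(N,\alpha,\delta)$. Put $\iota=e^{-N^2}$ and $t_0=N^2$. Take $I=\Gamma'+\Gamma$, where $\Gamma$ is any $C^1$ function with $\Gamma(0)=0$ and
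\[
\Gamma(t)=\begin{cases}
-N^2&\text{on }[\iota,t_0-\iota]\cup[t_0+T+\iota,\infty),\\
z_k+I_0(1-e^{-(t-t_0)})&\text{on }[t_0,t_0+T].
\end{cases}
\]
Then $V^j_t=\Gamma(t)+O^j_t+D^j_t$, where
\[
O^j_t=\sqrt2\int_0^te^{-(t-s)}dW^j_s,\qquad D^j_t=\int_0^te^{-(t-s)}\bar b_1(V^j_s,\hat\mu^N_s)\,ds ,
\]
and $|D^j_t|\le\|b_1\|_\infty$. By Gaussian tail bounds, the interaction drift has $L^2$ norm at most $\iota$ when $\Gamma=-N^2$. On $[t_0,t_0+T]$ the same is true of the contribution of all blocks other than the $k$th. The remaining times have total length $3\iota$.

For $t\le t_0$, the $V^j_t$ are thus within $C\iota$ in $L^2$ of the independent variables $\Gamma(t)+O^j_t$. In particular, the $V^j_{t_0}-z_k$ are within $C\iota$ of the independent standard Gaussians $(1-e^{-2t_0})^{-1/2}O^j_{t_0}$. Start the system $X$ of Proposition \ref{prop} from these, driven by the increments of the $W^j$ after $t_0$. Since $T\le N$, Gronwall's inequality gives
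\[
\sup_{t\le T}\|V^j_{t_0+t}-z_k-X^j_t\|_{L^2}\le Ce^{CT}\iota\le e^{-N}.
\]
The same argument compares the two mean field processes.

For $t\ge t_0+T$, the variable $V^j_t$ is within $C\iota$ in $L^2$ of $e^{-(t-t_0-T)}V^j_{t_0+T}$ plus a Gaussian. These Gaussians are i.i.d.\ and independent of the past at time $t_0+T$. Averaging over them maps $1$-Lipschitz functions to $1$-Lipschitz functions. So the supremum of the covariances exceeds its value at $t_0+T$ by at most $C\iota$.

Consequently \eqref{WC} satisfies the bounds of Proposition \ref{prop} with horizon $\infty$, up to errors $Ce^{-N}$. Choosing $\delta<\varepsilon/4$ proves the theorem for rational $\alpha$. For irrational $\alpha$, use a rational $\alpha'\in(2/3,\alpha)$ with $\alpha-\alpha'<\varepsilon/2$.
\end{proof}

We finish with the lemma used in the proof of the proposition.

\begin{lemma}\label{reduction}
There are $u_*,C>0$, depending only on $\beta_0,\dots,\beta_3$, such that for large $N$ the bounds \eqref{errors} hold at all $t\le T$ with $U_t\le u_*$. This is true for $\nu=\bar\mu$, and on an overwhelming event for $\nu=\hat\mu^N$.
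\end{lemma}

\begin{proof}
Put $\eta_t=\nu_t-\gamma$, $h_i=\la\eta_t,\beta_i\ra$ and $\epsilon_N=\ell N^{-1/2}=r\ell\sqrt\lambda\le r$. The drift of a particle is $-x+\sum_ih_iG_i'+w$, where
\[
w=I_0-\lambda d_1h_1\beta_1'+\kappa d_3(h_2-h_3)\beta_3',\qquad\|w\|_\infty+\|w'\|_\infty\le C(\theta+\kappa\rho_t).
\]
Let $\mathcal A\psi=\mathcal L\psi+\sum_i\gamma(G_i'\psi')\beta_i$. It\^o's formula gives
\begin{equation}\label{eta}
d\la\eta,\psi\ra=\Big(\la\eta,\mathcal A\psi\ra+\sum_ih_i\la\eta,G_i'\psi'\ra+\la\nu,w\psi'\ra\Big)dt+dM^\psi .
\end{equation}
The martingale $M^\psi$ vanishes for $\bar\mu$. For the network its quadratic variation rate is at most $2\|\psi'\|_\infty^2/N$. By \eqref{parts} and \eqref{dual}, $\mathcal A\omega_j=0$ and $\gamma(\mathcal A\psi)=\gamma(G_j\mathcal A\psi)=0$.

\medskip\noindent\emph{Decay of the other modes.} Let $\psi$ be smooth with compact support. Put $\psi_0=\psi-\sum_k\gamma(G_k\psi)\omega_k$, and add a constant so that $\gamma(\psi_0)=0$. Solve $\partial_t\psi_t=\mathcal A\psi_t$ through
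\begin{equation}\label{duhamel}
\psi_t=e^{t\mathcal L}\psi_0+\sum_i\int_0^t\gamma(G_i'\psi_s')\,e^{(t-s)\mathcal L}\beta_i\,ds .
\end{equation}
Then $\gamma(\psi_t)=\gamma(G_j\psi_t)=0$ for all $t$. The Gaussian Poincar\'e inequality and the choice of $\beta_0$ give
\[
\frac12\frac d{dt}\|\psi_t\|_\gamma^2=-\|\psi_t'\|_\gamma^2-\gamma(G_1'\psi_t')\gamma(\beta_0\psi_t)\le-\frac12\|\psi_t'\|_\gamma^2 .
\]
Using the Poincar\'e inequality again, $\int_0^\infty e^{t/2}\|\psi_t'\|_\gamma^2dt\le2\|\psi_0\|_\gamma^2$. Since $(e^{t\mathcal L}f)'=e^{-t}e^{t\mathcal L}f'$, formula \eqref{duhamel} and the Cauchy--Schwarz inequality yield $[\psi_t]\le C_\psi e^{-t/4}$.

\medskip\noindent\emph{Reduction to three variables.} Apply \eqref{eta} to $s\mapsto\la\eta_s,\psi_{t-s}\ra$. The $\mathcal A$ term cancels, and we obtain
\begin{equation}\label{slave}
\Big|\la\eta_t,\psi\ra-\sum_k\gamma(G_k\psi)u_k(t)\Big|\le C_\psi(\rho_t^2+\kappa\rho_t+\theta+\epsilon_N),\qquad t\le T,
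\end{equation}
provided that the initial term and the stochastic integral are $O(\epsilon_N)$. For $\bar\mu$ both vanish.

For the network, let $Z^j$ solve $dZ^j=-Z^jdt+\sqrt2\,dW^j$ with $Z^j_0=X^j_0$. At each time these are independent with law $\gamma$. Write $\W$ as the $L^1$ distance between distribution functions. The Minkowski and Marcinkiewicz--Zygmund inequalities then show that the empirical measure of the $Z^j_t$ is at distance $O(N^{-1/2})$ from $\gamma$ in $L^p$, for every finite $p$. The initial term and the stochastic integral obey the same $L^p$ bounds, uniformly in $t$. On an overwhelming event, all three are therefore at most $\epsilon_N$ at every point of the grid $N^{-2}\mathbb Z\cap[0,T]$. On another overwhelming event, no $X^j$ or $Z^j$ moves by more than $N^{-1/2}$ within a grid interval. This proves \eqref{slave} for all $t\le T$. We use it only for the twelve functions $\beta_i$ and $G_i'\omega_j'$.

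Variation of constants gives $|X^j_t-Z^j_t|\le C(\max_i\sup_{s\le t}|h_i(s)|+\theta)$, and likewise for $\bar X^j$. Combining this with \eqref{slave} for $\psi=\beta_i$,
\[
\rho_t\le C(U_t+\rho_t^2+\kappa\rho_t+r).
\]
The function $\rho$ is continuous and $\rho_0\le\epsilon_N$. So for small $u_*$ we have $\rho_t\le C(U_t+r)$ while $U_t\le u_*$. The right side of \eqref{slave} is then at most $C\mathcal E_t$. In particular $h_i=u_i+O(\mathcal E_t)$.

\medskip\noindent\emph{The reduced equations.} Take $\psi=\omega_j$ in \eqref{eta}, and write $G=\sum_iu_iG_i$. By \eqref{slave} and \eqref{parts},
\[
\sum_ih_i\la\eta,G_i'\omega_j'\ra=\gamma(GG'\omega_j')+O(\rho_t\mathcal E_t)=\frac{\gamma(G^2\beta_j)}{2d_j}+O(\rho_t\mathcal E_t).
\]
By the choice of $\beta_0,\dots,\beta_3$, the main term equals $0$, $-q_2u_1^2$, $q_3u_3^2$ for $j=1,2,3$. Also $\la\nu,w\omega_j'\ra=\gamma(w\omega_j')+O(\rho_t\mathcal E_t)$. By \eqref{parts}, $\gamma(w\omega_j')$ equals $-\lambda h_1$, $\theta$, $\kappa(h_2-h_3)$ for $j=1,2,3$. Replacing $h_i$ by $u_i$ here costs $O(\kappa\mathcal E_t)$ in the first and third equations and nothing in the second. This proves \eqref{errors}.
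\end{proof}

\end{document}
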